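# Gradient Play Can Require a Doubly Exponential Timescale Separation to Reach a Strict Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unequal learning rates are a standard remedy when gradient-based learning fails to converge to an equilibrium. For many players, existing theory gives sufficient conditions for this remedy to work. It leaves open which equilibria can be stabilized and how far apart the rates must be. We address both questions. We construct quadratic games with $N$ scalar players whose unique Nash equilibrium is strict and can be stabilized, but only by learning rates whose ratio is at least $2^{2^{\Omega(N)}}$. An upper bound matches this up to a factor of order $\log N$ in the top exponent. Deciding whether stabilizing rates exist is complete for the existential theory of the reals, which determines the complexity of the classical diagonal stabilization problem. It is even NP-hard to distinguish games that need only a constant ratio from games that cannot be stabilized at all. Finally, we characterize exactly which sets of learning rates with bounded ratios arise as stability regions. The lower bounds carry over to Boltzmann Q-learning and to off-policy temporal difference learning with per-feature step sizes.

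## 1 Introduction

We consider games in which each player $j\in\{1,\dots,N\}$ seeks to solve
$$\min_{x_j} f_j(x_j,x_{-j})$$
and follows its own gradient with its own learning rate:
$$x_j^+=x_j-\gamma_jD_jf_j(x).$$
This rule, called gradient play, underlies adversarial training and much of multi-agent learning. Unlike gradient descent on a single objective, it can be repelled by a strict Nash equilibrium however small a shared learning rate is (Mazumdar et al., 2020).

A common response is *timescale separation*: some players learn faster than others (Leslie and Collins, 2003; Heusel et al., 2017). For two-player zero-sum games this is well understood. A sufficiently fast maximizer stabilizes every strict local minmax equilibrium (Jin et al., 2020), and a ratio on the order of the condition number is enough (Li et al., 2022).

For many players, two basic questions remain. *Which equilibria can be stabilized by some choice of learning rates? When such rates exist, how far apart must they be?* For scalar actions, the first is the problem of stabilizing a matrix by a positive diagonal multiplier, which goes back to Fisher and Fuller (1958). To our knowledge, neither its complexity nor the worst-case separation has been determined.

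### 1.1 Contributions

Our lower bounds hold when each player picks one real number and minimizes its squared distance to a linear function of the other actions.

**Informal Statement of Theorem 1.** *Some such games can be stabilized only with a learning rate ratio of $2^{2^{\Omega(N)}}$. For coefficients of polynomial bit length, a ratio of $2^{2^{O(N\log N)}}$ suffices whenever any ratio does.*

In these games every choice of constant learning rates needs doubly exponentially many iterations (Corollary 1). A time-varying schedule reaches the equilibrium exactly in $O(N^2)$ steps (Proposition 2).

**Informal Statement of Theorem 2.** *Deciding whether stabilizing learning rates exist is $\exists\mathbb R$-complete. It is NP-hard to tell whether a constant ratio suffices or no ratio does.*

With vector actions, we also determine what the set of stabilizing rates can look like.

**Informal Statement of Theorem 3.** *A set of learning rates with bounded ratios is the stability region of a Nash equilibrium if and only if finitely many strict homogeneous polynomial inequalities define it.*

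### 1.2 Organization

Section 2 fixes notation. Section 3 treats the continuous time dynamics and Section 4 the discrete time update. Section 5 gives applications, Section 6 reviews related work, and Section 7 discusses what remains open. Arguments sketched in the body are proved in full in the appendices.

## 2 Preliminaries

### 2.1 Game Theoretic Preliminaries

Player $j$ has an action in $\mathbb R^{n_j}$, and $n=\sum_jn_j$. Let $g=(D_1f_1,\dots,D_Nf_N)$, and let $J$ be the Jacobian of $g$ at an equilibrium. Any matrix $J$ with symmetric diagonal blocks arises from the quadratic game
$$f_j(x)=\tfrac12x_j^\top J_{jj}x_j+\sum_{k\ne j}x_j^\top J_{jk}x_k .$$
The origin is a Nash equilibrium of this game if every $J_{jj}\succeq0$.

**Definition 1 (Network Game).** A network game has scalar actions and costs $f_j(x)=\frac12\big(x_j-(Mx)_j\big)^2$, where the weight matrix $M$ has zero diagonal. We call $(Mx)_j$ the *target* of player $j$.

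Here $J=I-M$. The origin is a strict Nash equilibrium, and it is the only equilibrium if $\det J\neq0$.

### 2.2 Gradient-Based Learning

With $\Gamma=\operatorname{blockdiag}(\gamma_jI_{n_j})$, gradient play is $x^+=x-\Gamma g(x)$. Its continuous time limit is $\dot x=-\Gamma g(x)$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Definition 2 (Stability Region and Required Separation).** Let $\operatorname{sep}(\gamma)=\max_j\gamma_j/\min_j\gamma_j$, and set
$$\mathcal S(J)=\{\gamma\in\mathbb R^N_{>0}:-\Gamma J\text{ is Hurwitz}\},\qquad \tau^*(J)=\inf_{\gamma\in\mathcal S(J)}\operatorname{sep}(\gamma).$$
If $\mathcal S(J)$ is empty, then $\tau^*(J)=\infty$.

The cone $\mathcal S(J)$ also governs discrete time. If $I-\Gamma J$ has spectral radius below one, then $\gamma\in\mathcal S(J)$. Conversely, if $\gamma\in\mathcal S(J)$, then $I-c\Gamma J$ has spectral radius below one for all small $c>0$.

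### 2.3 Stability and Complexity Primer

**Routh–Hurwitz criterion.** Write $\det(sI+\Gamma J)=\sum_{k=0}^n c_ks^{n-k}$, with $c_k=0$ for other indices, and let $\Delta_k=\det(c_{2b-a})_{a,b=1}^k$. Then $\Delta_k$ is a homogeneous polynomial in $\gamma$ of degree $k(k+1)/2$, and
$$\mathcal S(J)=\{\gamma>0:\Delta_1(\gamma)>0,\dots,\Delta_n(\gamma)>0\}.\tag{1}$$

**Boundary crossing.** Suppose a continuous path of matrices starts with an eigenvalue of positive real part and ends at a Hurwitz matrix. Then some interior point of the path has an eigenvalue on the imaginary axis. This principle underlies the guardian maps of Saydy et al. (1990), which Fiez and Ratliff (2020) apply to game Jacobians to compute the critical ratio in two-player zero-sum games. We apply the principle to a coupling weight, with the learning rates held fixed.

**The class $\exists\mathbb R$.** This class consists of the problems reducible in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP.

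## 3 Stability of Continuous Time Gradient Play with Timescale Separation

### 3.1 Preliminary Observations

Two small games will serve as building blocks.

**Example 1.** More separation can destroy the stability of a strict Nash equilibrium. For $R>0$ and $v=6/R$, let
$$J=\begin{bmatrix}1&3+v&-6-v\\-1&1&0\\-1&0&2\end{bmatrix}.$$
Player 1 controls the first coordinate and player 2 the other two. For $\gamma=(\tau,1)$,
$$\det(sI+\Gamma J)=s^3+(\tau+3)s^2+2s+(2+v)\tau .$$
Stability is equivalent to $2(\tau+3)>(2+v)\tau$. Hence $\mathcal S(J)=\{\gamma>0:\gamma_1/\gamma_2<R\}$.

**Example 2.** Some strict Nash equilibria cannot be stabilized. Let player $\xi$ have target $\zeta$, and let player $\zeta$ have target $2\xi$. Then $\det J=-1$, so $-\Gamma J$ has a positive eigenvalue for every $\gamma$.

Our main construction places two copies of Example 2 in a feedback loop that is barely strong enough to stabilize them. Let $\mathbb T^m=\{z\in\mathbb C^m:|z_1|=\dots=|z_m|=1\}$. For a nonzero symmetric $Q\in\mathbb Z^{m\times m}$, define
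$$\|Q\|_1=\sum_{j,k}|Q_{jk}|,\qquad q(Q)=\max_{z\in\mathbb T^m}z^*Qz,\qquad\delta=\frac{q(Q)}{100\|Q\|_1}.$$

**Proposition 1.** *From $Q$ one can compute in polynomial time a network game with $6m+4$ players such that:*

1. *All weights lie in $[-4,4]$ and are integer multiples of $1/(100\|Q\|_1)$, and $1<\det J<3$.*
2. *If $\delta\le0$, then $\tau^*(J)=\infty$.*
3. *If $\delta>0$, then $1/(20\sqrt\delta)\le\tau^*(J)\le12/\delta$.*

*Proof Sketch.* Each copy of Example 2 can only attenuate an oscillation, and the loss is small only if its player $\xi$ is very fast. The other $6m$ players shift phases without changing amplitudes, and their learning rates determine the shifts. We wire them so that their largest combined gain is $1+\delta$. By boundary crossing, the loop can stabilize the two copies only if this gain outweighs the loss. Conversely, optimal phases and two fast players do stabilize them. The full proof is in Appendix B. ∎

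### 3.2 Bounds on the Timescale Separation

To force a large separation, we need a quadratic form whose maximum is positive but tiny. Appendix C builds one from a chain of planar linkages, each of which roughly squares a small displacement.

**Lemma 1.** *For every $\ell\ge1$ there is a symmetric integer matrix $Q_\ell$ of order $4\ell+6$, computable in time polynomial in $\ell$, with $\|Q_\ell\|_1=O(\ell)$ and*
$$0<q(Q_\ell)\le\tfrac1{100}\,2^{-2^{\ell+1}}.$$

**Theorem 1.**

*(a) For every $\ell\ge1$ there is a network game with $N=24\ell+40$ players and a unique Nash equilibrium such that*
$$2^{2^\ell}\le\tau^*(J)<\infty .$$
*Its weights are rationals in $[-4,4]$ with a common denominator of size $O(N)$.*

*(b) Consider any game with $N\ge2$ players and total dimension $n$. Suppose a positive multiple of $J$ has integer entries of magnitude at most $2^L$, where $L\ge1$. If $\tau^*(J)<\infty$, then $\tau^*(J)\le2^{L\,n^{O(N)}}$.*

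*Proof.* For (a), apply Proposition 1 to $Q_\ell$, for which $0<\delta\le10^{-4}\,2^{-2^{\ell+1}}$. Part (b) is proved in Appendix D. ∎

For a fixed number of players, the required separation is therefore at most singly exponential in a polynomial of the input size. For scalar actions and $L$ polynomial in $N$, its worst case lies between $2^{2^{\Omega(N)}}$ and $2^{2^{O(N\log N)}}$.

### 3.3 Hardness of Selecting Learning Rates

**Theorem 2.** *Consider network games with rational weights and a unique Nash equilibrium.*

*(a) Deciding whether $\mathcal S(J)\neq\emptyset$ is $\exists\mathbb R$-complete. The same holds for arbitrary rational matrices $J$ with one rate per coordinate.*

*(b) There is an absolute constant $C$ for which it is NP-hard to distinguish $\tau^*(J)\le C$ from $\tau^*(J)=\infty$.*

*Proof Sketch.* Realizing a planar linkage amounts to solving linear equations on a torus. We subtract the squared residual of these equations from the form in Lemma 1. The maximum stays positive exactly when the linkage is realizable, which gives (a). For (b), a gap version of 3-coloring makes $\delta$ either nonpositive or at least a positive constant. The full proof is in Appendix E. ∎

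Part (b) shows that the difficulty persists at moderate ratios. It also shows that $\tau^*$ cannot be approximated within any finite factor in polynomial time unless P = NP.

### 3.4 Necessary and Sufficient Conditions for a Stability Region

Equation (1) restricts the shape of a stability region. For bounded ratios, it is the only restriction.

**Theorem 3.** *Let $N\ge2$, and let $U\subset\mathbb R^N_{>0}$ be a set on which $\operatorname{sep}$ is bounded. The following are equivalent.*

1. *$U=\mathcal S(J)$ for a Nash equilibrium of some quadratic $N$-player game with vector actions.*
2. *$U=\{\gamma>0:p_1(\gamma)>0,\dots,p_r(\gamma)>0\}$ for finitely many real homogeneous polynomials $p_1,\dots,p_r$.*

*Proof Sketch.* A bilinear game between players 1 and 2 oscillates without damping at all learning rates. For each polynomial $p$, we weakly couple such an oscillator to auxiliary coordinates so that its damping has exactly the sign of $p(\gamma)$. Copies of Example 1 exclude large ratios. The full proof is in Appendix F. ∎

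Already with three players, the stable ratios can form any finite number of separate islands, or a region with any finite number of holes.

## 4 Convergence of Discrete Time Gradient Play

### 4.1 Constant Learning Rates

The fastest player limits the step size, so a large separation forces slow convergence.

**Corollary 1.** *In the games of Theorem 1(a), gradient play converges for some constant learning rates. However, for every $\gamma>0$,*
$$\|(I-\Gamma J)^k\|\ge\tfrac12\qquad\text{for all }k\le\frac{2^{2^\ell/N}}{12N}.$$

*Proof.* The first claim holds because $\mathcal S(J)\ne\emptyset$. The second is immediate if $I-\Gamma J$ has spectral radius at least one.

Otherwise $\gamma\in\mathcal S(J)$, and all eigenvalues of $\Gamma J$ have modulus below 2. Hence $\sum_j\gamma_j=\operatorname{tr}(\Gamma J)<2N$. Since $\operatorname{sep}(\gamma)\ge2^{2^\ell}$,
$$0<\det(\Gamma J)\le3(2N)^N2^{-2^\ell}.$$
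Some eigenvalue of $\Gamma J$ therefore has modulus at most $\beta=6N\,2^{-2^\ell/N}$. For $1\le k\le1/(2\beta)$, this gives $\|(I-\Gamma J)^k\|\ge(1-\beta)^k\ge\frac12$. ∎

### 4.2 Time-Varying Learning Rates

The obstruction disappears if players take turns and use varying, possibly large, steps. The following is proved in Appendix G.

**Proposition 2.** *In every network game with $\det J\neq0$, there is a sequence of at most $4N^2$ single-player gradient steps, with positive step sizes, that sends every initial condition to the equilibrium.*

## 5 Applications to Reinforcement Learning

Let $M$ be the weight matrix of a network game.

**Boltzmann Q-learning.** Let player $j$ choose $a_j\in\{\pm1\}$ with probability proportional to $\exp Q_j(a_j)$ and receive the payoff $a_j\sum_kM_{jk}a_k$. The mean dynamics of individual Q-learning (Leslie and Collins, 2005) are
$$\dot Q_j(a)=\gamma_j\Big(a\sum_kM_{jk}\,\mathbb E[a_k]-Q_j(a)\Big).$$
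The sums $Q_j(1)+Q_j(-1)$ decay exponentially. The half-differences $y_j=\frac12(Q_j(1)-Q_j(-1))$ satisfy $\dot y=\Gamma(M\tanh y-y)$. At the uniform equilibrium $y=0$, the linearization is $-\Gamma(I-M)$.

**Off-policy temporal difference learning.** Sample uniformly from $N$ states whose features are the standard basis vectors. Let state $j$ lead to a successor whose feature vector is twice the $j$th row of $M$. Take zero rewards and discount $1/2$. With per-feature step sizes $\Gamma$, the mean dynamics of linear TD(0) are $\dot w=-\frac1N\Gamma(I-M)w$.

In both cases the rates that give local exponential stability are exactly $\mathcal S(I-M)$. This proves the following.

**Corollary 2.** *Theorems 1(a) and 2 hold for local exponential stability of the mean dynamics in both settings.*

## 6 Related Work

### 6.1 Learning in Games

Leslie and Collins (2003) use asymptotically separated rates to obtain convergence in games where equal rates cycle. Chasnov et al. (2019) give local convergence guarantees under non-uniform rates. Chasnov et al. (2020) characterize stability, and its robustness to learning rates, for two scalar players. Theorems 1 and 2 show that explicit criteria and moderate ratios of the two-player kind do not extend to many players.

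Andrade et al. (2021) show that the trajectories of learning in games can be arbitrarily complex. Theorem 3 is a statement of similar spirit about hyperparameters. Biggar et al. (2026) study the complexity of dynamics that find Nash equilibria. In our games the equilibrium is known in advance, and all of the difficulty lies in choosing the rates.

### 6.2 Historical Perspective: Matrix Stability and Control

Fisher and Fuller (1958) and Ballantine (1970) show that positive leading principal minors guarantee a stabilizing positive diagonal multiplier. The different question of stability under *all* such multipliers is called D-stability. See Kushel (2019) for a survey and Blaser et al. (2026) for its role in reinforcement learning.

The closest hardness results concern static output feedback. Blondel and Tsitsiklis (1997) prove NP-hardness with constrained gains. Löfberg (2026), Ahmadi et al. (2026) and Barkai and Shames (2026) prove it for unconstrained gains, and Liu (2026) also examines that problem in relation to $\exists\mathbb R$. There, a reduction may build fixed dynamics into the plant. In gradient play with scalar actions, every time constant can be tuned.

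Several ideas in our proofs come from earlier work:

- Toker and Özbay (1998) use quadratic optimization over complex unit discs to prove hardness of the structured singular value.
- Realizing phases by all-pass filters is standard in robust control.
- Combining repeated squaring with a gap bound is a standard route to strict inequalities in $\exists\mathbb R$ reductions (Schaefer and Štefankovič, 2017).
- Representing three colors by cube roots of unity appears in Goemans and Williamson (2004).
- Proposition 2 is in the spirit of time-varying decentralized control (Anderson and Moore, 1981).

## 7 Discussion

In many-player games, stabilizing learning rates can exist and still be intractable to find or doubly exponentially far apart. Guarantees for timescale separation must therefore use more structure than strictness and uniqueness of the equilibrium.

Three questions remain open. The bounds in Theorem 1 differ by a factor of order $\log N$ in the top exponent. Our hard instances are general-sum, and we do not know whether two-player zero-sum games with per-coordinate rates behave in the same way. Finally, Theorem 3 uses bounded ratios and equilibria that need not be strict, and we have not characterized the regions that arise in the other cases.

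# Appendices

## A Helper Lemmas

We use three published results.

**Lemma A.1** (Jeronimo et al., 2013, Theorem 1). *Let $T\subset\mathbb R^\nu$, with $\nu\ge2$, be a nonempty compact set defined by $\sigma$ polynomial equations and weak inequalities, and let $h$ be a further polynomial. Suppose all these polynomials have degree at most an even number $d$ and integer coefficients of magnitude at most $H$, where $H\ge2\nu+2\sigma$. If $\min_Th\neq0$, then*
$$\big|\min_Th\big|\ge(16Hd^\nu)^{-\nu(2d)^\nu}.$$

This follows from the cited theorem applied to a connected component that contains a minimizer.

**Lemma A.2** (Schaefer, 2013). *It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be mapped to the plane, not necessarily injectively, so that every edge has length one.*

**Lemma A.3** (Petrank, 1994). *There is a positive integer $c_0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $1/c_0$ fraction of the edges monochromatic.*

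## B Proof of Proposition 1

### B.1 Construction

Let $\Lambda$ be diagonal with $\Lambda_{jj}=\sum_k|Q_{jk}|$, and set $B=(Q+\Lambda)/\|Q\|_1$. Diagonal dominance gives $B\succeq0$. Also $\sum_{j,k}|B_{jk}|\le2$ and $|\delta|\le0.01$.

On the torus, $z^*Bz=1+z^*Qz/\|Q\|_1$. The function $z^*Bz$ is convex, so its maximum over the unit polydisc is attained on the torus. The Cauchy–Schwarz inequality then gives
$$|u^\top Bv|\le1+100\delta\le2\qquad\text{whenever }\|u\|_\infty,\|v\|_\infty\le1.\tag{2}$$
If $z$ attains $q(Q)$, then $\bar z^\top Bz=1+100\delta$.

Given a linear form $y$ in the actions, a *phase block with input $y$* consists of three new players $x',x'',x'''$ with respective targets
$$2y,\qquad2(y-x'),\qquad2(y-x'-x'').$$
Its *output* is the linear form $y-x'-x''-x'''$.

The game has four players $\xi_1,\zeta_1,\xi_2,\zeta_2$ and two layers of $m$ phase blocks.

- Each block of the first layer has input $\xi_2$. Call the outputs $V_1,\dots,V_m$.
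- Block $j$ of the second layer has input $\sum_kB_{jk}V_k$. Call its output $U_j$.

Put $Y=0.99\,\xi_2+0.01\sum_jU_j$. The remaining targets are
$$\zeta_1:\ 2\xi_1,\qquad\zeta_2:\ 2\xi_2,\qquad\xi_2:\ \zeta_2+\xi_1,\qquad\xi_1:\ \zeta_1-\theta Y .$$
Write $J_\theta$ for the Jacobian. The game in the proposition has $\theta=1$. No target involves the player's own action, and the claims about the weights follow from the definition of $B$ and $\sum_{j,k}|B_{jk}|\le2$.

### B.2 The Characteristic Equation

Fix $\gamma>0$ and $s$ with $\operatorname{Re}s\ge0$. Put $t_j=s/\gamma_j$ and $\phi(t)=(t-1)/(t+1)$, so that $|\phi(t_j)|\le1$.

The number $s$ is an eigenvalue of $-\Gamma J_\theta$ exactly when $\operatorname{diag}(t)+J_\theta$ is singular. Row $j$ of the corresponding linear system says that $(1+t_j)x_j$ equals the target of player $j$. If that target is $2y$, then $y-x_j=\phi(t_j)y$. A phase block therefore multiplies its input by a product of three factors $\phi(t_j)$.

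Denote these products by $v_k(s)$ in the first layer and $u_j(s)$ in the second. Define
$$W(s)=0.99+0.01\,u(s)^\top Bv(s),\qquad\psi_r(s)=t_{\xi_r}+\phi(t_{\zeta_r})\quad(r=1,2).$$
The principal submatrix on the players other than $\xi_1,\xi_2$ is triangular, with nonzero diagonal entries $1+t_j$. Its Schur complement is $\begin{bmatrix}\psi_1&\theta W\\-1&\psi_2\end{bmatrix}$. Hence
$$\det\big(\operatorname{diag}(t)+J_\theta\big)=(\psi_1\psi_2+\theta W)\prod_{j\ne\xi_1,\xi_2}(1+t_j).\tag{3}$$

For $s\neq0$ we have $\big|\frac{d}{ds}\phi(s/\gamma_j)\big|=2\gamma_j/|s+\gamma_j|^2\le1/|s|$. Thus $\|u'\|_\infty,\|v'\|_\infty\le3/|s|$. By (2), throughout the closed right half-plane,
$$|W|\le1+\delta,\qquad|W-1|\le0.03,\qquad|W'(s)|\le0.12/|s|.\tag{4}$$
Setting $s=0$ in (3) gives $\det J_1=1+W(0)\in(1,3)$. This completes item 1.

### B.3 Stability Forces $\delta>0$ and a Large Separation

Suppose $\gamma\in\mathcal S(J_1)$. We have $\psi_1(0)=-1$, and $\psi_1(s)\to+\infty$ along the positive real axis. So $\psi_1$ has a positive root, and by (3) the matrix $-\Gamma J_0$ has a positive eigenvalue. By boundary crossing, there are $\theta\in(0,1)$ and $\omega\in\mathbb R$ with
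$$\psi_1(i\omega)\psi_2(i\omega)=-\theta W(i\omega).\tag{5}$$

For real $a,b$ with $ab\ge0$,
$$|ib+\phi(ia)|^2=1+b^2+\frac{4ab}{1+a^2}\ge1+b^2 .$$
Apply this to both factors in (5) and use (4):
$$1+(\omega/\gamma_{\xi_1})^2\le\theta^2(1+\delta)^2<(1+\delta)^2 .$$
Therefore $\delta>0$, which proves item 2. It also follows that $|\omega|\le2\sqrt\delta\,\max_j\gamma_j$.

Suppose now that $|\omega|\le\frac1{10}\min_j\gamma_j$. Then
$$|\psi_r+1|=\Big|t_{\xi_r}+\frac{2t_{\zeta_r}}{1+t_{\zeta_r}}\Big|\le0.3,$$
so $|\psi_1\psi_2-1|\le0.69$. The left side of (5) then has positive real part, while by (4) the right side has negative real part. Hence $|\omega|>\frac1{10}\min_j\gamma_j$. Combining the two bounds on $|\omega|$ gives $\operatorname{sep}(\gamma)\ge1/(20\sqrt\delta)$.

### B.4 Stabilizing Rates When $\delta>0$

If the three players of a phase block share the rate $c$, its multiplier at $s=i$ is $\exp(6i\arctan c)$. This covers the unit circle as $c$ ranges over $[\tan\frac\pi{12},\tan\frac{5\pi}{12}]\subset[\frac14,4]$. Choose the block rates in this range so that $v(i)=z$ and $u(i)=\bar z$, where $z$ attains $q(Q)$. Then $W(i)=1+\delta$.

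Give $\zeta_1,\zeta_2$ the rate 1. Give $\xi_1,\xi_2$ the rate $1/\varepsilon$, where $\varepsilon=\delta/3\le1/300$. The separation is at most $12/\delta$. By (3), it remains to show that
$$(\varepsilon s+\phi(s))^2+W(s)=0$$
has no root with $\operatorname{Re}s\ge0$.

Let $w=\sqrt W$ be the principal square root. By (4), $|w-1|\le0.03$, and $|w'(s)|\le0.1$ for $|s|\ge0.9$. Suppose $s$ is a root with $\operatorname{Re}s\ge0$. Since $w(\bar s)=\overline{w(s)}$, we may conjugate $s$ if necessary and assume
$$\phi(s)=iw(s)-\varepsilon s.\tag{6}$$

We first locate $s$. Equation (6) gives $\operatorname{Re}\phi(s)\le0.03$. For $|s|\ge2$ we have $\operatorname{Re}\phi(s)=(|s|^2-1)/|s+1|^2\ge\frac13$, so $|s|<2$. Since $\phi(i)=i$,
$$|\phi(s)-i|=\frac{\sqrt2\,|s-i|}{|s+1|}\ge0.4\,|s-i|.$$
Equation (6) also gives $|\phi(s)-i|\le0.03+2\varepsilon\le0.04$. Hence $|s-i|\le0.1$.

The segment from $i$ to $s$ lies in the closed right half-plane, and its points have modulus at least $0.9$. Set $\kappa=w(i)-\varepsilon=\sqrt{1+\delta}-\delta/3$, which exceeds one. By (6),
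$$|\phi(s)-i\kappa|=\big|i(w(s)-w(i))-\varepsilon(s-i)\big|\le0.11\,|s-i|\le|\phi(s)-i|.$$
But $\phi(s)$ lies in the closed unit disc, and every point of that disc is strictly closer to $i$ than to $i\kappa$. This contradiction completes item 3. ∎

## C Proof of Lemma 1

Use the unit complex variables $e_0,e_1,h$, together with $z_j,u_j,v_j$ for $0\le j\le\ell$ and $w_j$ for $0\le j<\ell$. There are $4\ell+6$ of them. Write $e_j=e_{j\bmod2}$, $a_j=z_j-e_j$ and $b_j=w_j-e_j$. The *residuals* are the integer linear forms
$$3e_0+4e_1-5h,\qquad100a_j-u_j-v_j\quad(0\le j\le\ell),\qquad r_j=a_j+b_j+a_{j+1}\quad(0\le j<\ell).$$
Let $Q_\ell$ be the matrix of the form
$$\Phi=|a_\ell|^2-100\sum_{\text{residuals }r}|r|^2 .$$
It is symmetric and integral, and $\|Q_\ell\|_1=O(\ell)$.

Write $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. For unit $z,e$ we have $\langle z-e,e\rangle=-|z-e|^2/2$. Therefore
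$$\langle a_{j+1},e_j\rangle=\tfrac12\big(|a_j|^2+|b_j|^2\big)+\langle r_j,e_j\rangle,\qquad\langle a_{j+1},e_{j+1}\rangle=-\tfrac12|a_{j+1}|^2.\tag{7}$$

**The maximum is positive.** Take $e_0=1$, $e_1=i$ and $h=(3+4i)/5$. Addition $\mathbb T^2\to\mathbb C$ is a local diffeomorphism at $(e_j,e_{j+1})$. So for small $a_j$ we can solve $r_j=0$ for unit $w_j,z_{j+1}$, with $a_{j+1}\to0$ as $a_j\to0$. By (7), $a_j\neq0$ implies $a_{j+1}\ne0$.

Choose $a_0\ne0$ so small that $|a_j|\le1/50$ for all $j$. Then each $100a_j$ is a sum of two unit numbers $u_j,v_j$. All residuals vanish, and $\Phi=|a_\ell|^2>0$.

**The maximum is small.** Suppose $\Phi>0$, and let $\rho=|a_\ell|/10\in(0,0.2]$. Every residual has modulus below $\rho$. In particular, $|a_j|\le0.03$ for all $j$. Also $25+24\langle e_0,e_1\rangle=|3e_0+4e_1|^2$ lies in $[4.8^2,5.2^2]$, so $|\langle e_0,e_1\rangle|\le\frac12$.

It follows that $|c|\le2(|\langle c,e_0\rangle|+|\langle c,e_1\rangle|)$ for every $c\in\mathbb C$. Using (7) and $|b_j|^2\le3(|a_j|^2+|a_{j+1}|^2+\rho^2)$, we obtain
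$$|a_{j+1}|\le|a_j|^2+|b_j|^2+|a_{j+1}|^2+2\rho\le4|a_j|^2+0.12\,|a_{j+1}|+2.6\rho .$$
Thus $|a_{j+1}|\le5|a_j|^2+3\rho\le\max\{10|a_j|^2,6\rho\}$.

Since $|a_0|\le1/20$ and $10|a_j|^2\le|a_j|$, induction gives
$$|a_j|\le\max\{2^{-2^j}/10,\ 6\rho\}.$$
As $6\rho<|a_\ell|$, we conclude that $|a_\ell|\le2^{-2^\ell}/10$. The bound follows from $\Phi\le|a_\ell|^2$. ∎

## D Proof of Theorem 1(b)

Positive scaling preserves $\mathcal S(J)$, so assume $J$ is integral. The absolute values of the coefficients of $c_k(\gamma)$ sum to at most $(n2^L)^n$. Each $\Delta_k$ therefore has integer coefficients of magnitude at most $n!\,(n2^L)^{n^2}$. Its degree is at most the even number $d=n(n+1)$.

Consider the compact set
$$T=\{(\gamma,\eta):\ 0\le\eta\le\gamma_j\le1\text{ for all }j,\quad\eta\le\Delta_k(\gamma)\text{ for all }k\}.$$
If the cone $\mathcal S(J)$ is nonempty, then $\eta^*=\max_T\eta$ is positive by (1). Lemma A.1 with $h=-\eta$ and $\nu=N+1$ gives $\log_2(1/\eta^*)\le L\,n^{O(N)}$. At a maximizer, $\gamma\in\mathcal S(J)$ by (1), and $\operatorname{sep}(\gamma)\le1/\eta^*$. ∎

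## E Proof of Theorem 2

**Membership in $\exists\mathbb R$.** By Lyapunov's theorem, $\mathcal S(J)\neq\emptyset$ if and only if there are $\gamma>0$ and a real square matrix $X$ with
$$(\Gamma J)^\top XX^\top+XX^\top\Gamma J=I.$$
This is a polynomial system of polynomial size.

**Hardness in (a).** Take an instance of Lemma A.2 with $k\ge1$ edges, and orient the edges. Let $K$ be the signed incidence matrix of the fundamental cycles of a spanning forest. Unit edge vectors $z\in\mathbb T^k$ come from a placement of the vertices exactly when $Kz=0$. So the instance is realizable exactly when $\mu=\min_{z\in\mathbb T^k}\|Kz\|^2$ is zero.

Apply Lemma A.1 in real coordinates with $\nu=2k$, $\sigma=k$, $d=2$ and $H=6k$. Either $\mu=0$ or
$$\mu\ge(96k\,4^k)^{-2k\,16^k}\ge2^{-2^{10k}} .$$
Let $Q=\operatorname{blockdiag}(Q_{10k},-K^\top K)$. Then $q(Q)=q(Q_{10k})-\mu$. By Lemma 1, this is positive exactly when $\mu=0$. Proposition 1 completes the reduction.

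**Hardness in (b).** Take an instance of Lemma A.3 with edge set $E\neq\emptyset$. Introduce a unit complex variable for every vertex and every edge, and one more variable $z_0$. Let $Q$ be the matrix of the form
$$|E|\,|z_0|^2-c_0^2\sum_{e=\{a,b\}\in E}|z_a+z_b+z_e|^2 .$$
Then $\|Q\|_1\le(1+9c_0^2)|E|$.

Suppose the graph is 3-colorable. Use the cube roots of unity as colors, and give each edge the color missing from its endpoints. Then $q(Q)=|E|$, and Proposition 1 gives $\tau^*(J)\le C:=1200(1+9c_0^2)$.

Suppose instead that every coloring has at least $|E|/c_0$ monochromatic edges. Given any $z$, color the vertices by a uniformly rotated partition of the circle into three equal arcs. An edge $e=\{a,b\}$ whose endpoints are at angle $\vartheta\in[0,\pi]$ is monochromatic with probability $\max\{0,1-3\vartheta/(2\pi)\}$. For $\vartheta\le2\pi/3$, concavity gives
$$1-\frac{3\vartheta}{2\pi}\le2\cos\frac\vartheta2-1\le|z_a+z_b+z_e| .$$
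Taking expectations, $\sum_e|z_a+z_b+z_e|\ge|E|/c_0$. By Cauchy–Schwarz, $\sum_e|z_a+z_b+z_e|^2\ge|E|/c_0^2$. Hence $q(Q)\le0$, and $\tau^*(J)=\infty$. ∎

## F Proof of Theorem 3

Equation (1) shows that statement 1 implies statement 2. For the converse, fix $R>1$ with $\operatorname{sep}<R$ on $U$.

**Reduction to one polynomial.** In a direct sum of games, each player concatenates its actions and adds its costs. This intersects the stability regions and preserves Nash equilibria. Copies of Example 1 for all ordered pairs of players give the region $\{\operatorname{sep}<R\}$.

All the sets involved are cones. It therefore suffices to construct, for a homogeneous $p$ of degree $d$, a game with a Nash equilibrium whose region agrees with $\{p>0\}$ on the compact set
$$\mathcal K=\{\gamma>0:\gamma_1\gamma_2=1,\ \operatorname{sep}(\gamma)\le R\}\subset[1/R,R]^N.$$

**A rational function divisible by $p$.** Choose $e\in\{0,1,2,3\}$ with $e+(N-1)d\equiv1\pmod4$. Let $k=d+4$ and $\lambda=NkR$, and define
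$$G(t)=\frac{t_1^e\,(t_1\cdots t_N)^d\,p(1/t_1,\dots,1/t_N)}{\prod_{j=1}^N\prod_{b=1}^k\big(1+t_j/(b\lambda)\big)} .$$
The numerator is a polynomial of degree less than $k$ in each variable. Partial fractions in each variable give real numbers $\beta_a$ with
$$G(t)=\sum_{a\in\{1,\dots,k\}^N}\beta_a\prod_{j=1}^N\frac1{t_j+a_j\lambda}.$$
Substituting $t_j=s/\gamma_j$ yields $G=p(\gamma)\,h(s,\gamma)$, where
$$h(s,\gamma)=\frac{s^{e+(N-1)d}}{\gamma_1^e(\gamma_1\cdots\gamma_N)^d\prod_{j,b}\big(1+s/(b\lambda\gamma_j)\big)}.$$
At $s=i$ and $\gamma\in\mathcal K$, the numerator is $i$, and the argument of the denominator lies in $[0,NkR/\lambda]=[0,1]$. So $\operatorname{Im}h(i,\gamma)>0$. By compactness there is $\rho\in(0,1)$ such that
$$\operatorname{Re}\frac{h(s,\gamma)}{s+i}>0\qquad\text{for }|s-i|\le\rho,\ \gamma\in\mathcal K.\tag{8}$$

**The game.** Player 1 controls a coordinate $x$, and player 2 controls a coordinate $y$. For every multi-index $a$, each player $j$ also controls a coordinate $y_{a,j}$. With the convention $y_{a,0}=y$, define the components of $g$ by
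$$g_x=y+\varepsilon\sum_a\beta_ay_{a,N},\qquad g_y=-x,\qquad g_{a,j}=a_j\lambda\,y_{a,j}-y_{a,j-1}.$$
Every off-diagonal entry of the Jacobian couples two different players. Each $J_{jj}$ is thus diagonal and nonnegative. By Section 2.1, this defines a quadratic game with a Nash equilibrium at the origin.

**The spectrum.** For $\varepsilon=0$ and $\gamma\in\mathcal K$, the eigenvalues of $-\Gamma J$ are the simple pair $\pm i$ and the negative numbers $-\gamma_ja_j\lambda$. By continuity and compactness, we can fix one $\varepsilon>0$ with the following property for all $\gamma\in\mathcal K$. One eigenvalue $s$ lies within $\rho$ of $i$, and all eigenvalues other than $s$ and $\bar s$ have negative real part.

Eliminating the coordinates $y_{a,j}$ shows that this eigenvalue satisfies $t_1t_2+1+\varepsilon G(t)=0$. Since $t_1t_2=s^2$ on $\mathcal K$,
$$s-i=-\varepsilon\,p(\gamma)\,\frac{h(s,\gamma)}{s+i}.$$
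By (8), $\operatorname{Re}s<0$ if and only if $p(\gamma)>0$. ∎

## G Proof of Proposition 2

A step of size $\eta$ by player $j$ is the map $I-\eta P_j$, where $P_j=e_je_j^\top J$ and $e_j$ is a standard basis vector. Since $J_{jj}=1$, we have $P_j^2=P_j$. For $\eta\le0$,
$$I-\eta P_j=(I-2P_j)\big(I-(2-\eta)P_j\big).$$
So a step of any real size costs at most two positive steps. When $(Jx)_j\neq0$, a step of real size can move $x_j$ to any value.

We claim that any given vector $v$ can be sent to zero in at most $2N$ steps of real size. Start at $v$. While some player $j$ has not yet moved and has a gradient that is not identically zero, move $x_j$ to a new indeterminate $X_j$. Let $S$ be the set of players who have moved when this process ends.

The gradients of the other players vanish identically in the $X_j$. Hence $J_{S^c,S}=0$ and $J_{S^c,S^c}v_{S^c}=0$. Since $J$ is block triangular and nonsingular, $v_{S^c}=0$.

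Now move the players of $S$ to zero, one at a time. When player $j$ moves, its gradient contains $X_j$ with coefficient one, so it is not identically zero. Finally, assign real values to the $X_j$ that avoid the zero sets of the finitely many nonzero affine functions used as gradients. This proves the claim.

Apply the claim to a nonzero vector in the range of the product of all steps taken so far. Doing so lowers the rank of that product. After at most $N$ rounds the product is zero, and at most $4N^2$ positive steps have been used. ∎
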